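\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\allowdisplaybreaks

\begin{document}

\title{The Round Complexity of Delay Sensitive Hierarchical Federated Learning:\\ A Fourth-Root Law for the Sync Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical federated learning is considered in the delay sensitive setting of Ali and Arafa. Each of $M$ groups of clients takes gradient steps for a wall-clock \emph{sync time} $S$ and then reports to a global parameter server (GPS), so the number of steps behind a report is random. When the groups hold different data and the learning rate is fixed, averaging the reports need not lead to a stationary point. This paper asks how many global rounds are needed if local training is left unchanged, the number of steps is reported, and the GPS may use any strategy.

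The answer is found up to logarithmic factors. Consider $L$-smooth non-convex losses with initial gap $\Delta$, exact local gradients, a fixed learning rate at most of order $1/(LS)$, and shifted exponential delays. With no similarity assumed among the groups, the optimal number of rounds for reaching gradient norm $\epsilon$ is
\[
\widetilde\Theta\Big(\big(\sqrt M+S^{1/4}\big)\frac{L\Delta}{\epsilon^2}\Big)
\]
for large $S$ and small $\epsilon$. The upper bound recovers true gradients from birthday coincidences among the random numbers of steps. The lower bound holds for every randomized GPS strategy. Both extend to general delay laws with a bounded density, a finite variance and a positive minimum delay.
\end{abstract}

\section{Introduction}

In federated learning (FL), clients train a shared model by taking gradient steps on their own data and sending the results to a server \cite{mcmahan}. In hierarchical FL (HFL), the clients are arranged in groups. Each group has a local parameter server (LPS), and the LPSs communicate with a global parameter server (GPS). Ali and Arafa \cite{aa} proposed a delay sensitive protocol for this architecture. Every group iterates until a \emph{sync time} $S$ has passed, and then uploads its displacement divided by its number of iterations. We call this number the \emph{count}. It is set by the delays, and typically fluctuates by about $\sqrt S$.

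\noindent\textbf{Challenges and Related Work.} The analysis in \cite{aa} is for identically distributed data. With heterogeneous data, each group drifts toward its own optimum, and at a fixed learning rate the average of the uploads is a biased gradient. For quadratic losses, Charles and Kone\v{c}n\'y \cite{charles} show that a server optimizer applied to this average, as in \cite{reddi}, minimizes a surrogate loss. The worst-case size of the resulting bias was recently determined in \cite{mwang}. Dividing by the count corrects the mismatch caused by unequal speeds, but leaves the drift \cite{fednova}.

One remedy is to shrink the learning rate with the target accuracy, under a bound on the gradients or on their dissimilarity \cite{fednova,scaffold}. Richardson--Romberg extrapolation between two learning rates cancels the leading term of the bias \cite{mangold}. Another remedy is to add a correction to every local step \cite{scaffold,fedlin,proxskip}. All of these intervene in local training. In ProxSkip \cite{proxskip} the number of local steps is also random, but the algorithm chooses its law and all clients share it.

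Existing lower bounds do not measure the cost of leaving local training alone. Some concern one averaging rule \cite{glasgow,fradin}. Others let the algorithm choose where gradients are evaluated \cite{carmon,patel}, in which case $O(L\Delta/\epsilon^2)$ rounds of exact gradients suffice.

\noindent\textbf{Contributions.} We keep the local training of \cite{aa}, with its learning rate and sync time fixed in advance, and allow the GPS to broadcast and compute whatever it likes. Our question is:
\begin{center}
\emph{How many global rounds does the best GPS need when the delays, rather than the algorithm,\\ decide how many steps stand behind each upload?}
\end{center}
We know of no earlier treatment of this question. Our results are as follows.
\begin{itemize}
\item If the counts are spread over about $s$ values, the GPS can halve its error on the gradients of $B$ groups in $O(B+\sqrt{Bs})$ expected rounds, although any prescribed count takes about $s$ rounds to occur.
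\item This yields a strategy that finds an $\epsilon$-stationary point in $\widetilde O((\sqrt M+\sqrt s)L\Delta/\epsilon^2)$ rounds for small $\epsilon$. The learning rate does not depend on $\epsilon$, and heterogeneity enters only through a logarithm.
\item No randomized strategy is faster by more than logarithmic factors. This is our main result.
\item For the delay model of \cite{aa}, $s$ is of order $\sqrt S$, which gives the factor $\sqrt M+S^{1/4}$.
\end{itemize}

Several of our tools are borrowed. The outer loop of the strategy combines the normalized steps of SPIDER \cite{spider} with the nested variance reduction of Zhou, Xu and Gu \cite{snvrg}. The factor $\sqrt M$ is familiar from finite-sum optimization \cite{spider,zhougu}, where one component answers each query. Here it appears even though all groups answer in every round. The $\sqrt{Bs}$ collision bounds parallel those for multiple discrete logarithms \cite{shoup,kuhn,yun}. Our hard loss is a gated chain in the manner of Carmon \emph{et al.} \cite{carmon}, with random progress along the chain as in \cite{arjevani}. Its new ingredient is a family of commuting gradient steps, for which a whole local run reveals only sums over random windows.

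\noindent\textbf{Notation and Organization.} Norms are Euclidean, and a function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $C$ and $c$ stand for positive absolute constants that may change between occurrences. Section~\ref{sec:model} gives the model and the strategy, Section~\ref{sec:main} states the results, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\section{System Model}\label{sec:model}

There are $M\ge2$ groups of equal size. Group $i$ has loss $f_i:\R^d\to\R$, and the global loss is $f=\frac1M\sum_i f_i$. In a local iteration, the clients take one gradient step with learning rate $\alpha$ and their LPS averages the results. We take the gradients to be exact, so a local iteration applies the map
\begin{align}
\Phi_i(x)\triangleq x-\alpha\nabla f_i(x).
\end{align}
Iteration $l$ of group $i$ in round $u$ lasts a random time $\tau^u_{i,l}$. These delays are independent, and their law depends only on $i$. The count of group $i$ in round $u$ is
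\begin{align}
t_i^u\triangleq\min\Big\{n\ge1:\ \sum_{l=1}^n\tau^u_{i,l}\ge S\Big\},
\end{align}
and its probability mass function is denoted by $\pi_i$.

In round $u$, the GPS broadcasts one point $y^u$ to all groups. LPS $i$ returns $t_i^u$ and $D_i^{t_i^u}(y^u)$, where
\begin{align}
D_i^t(y)\triangleq\frac{y-\Phi_i^t(y)}{\alpha t}=\frac1t\sum_{l=0}^{t-1}\nabla f_i\big(\Phi_i^l(y)\big).
\end{align}
Up to the factor $-\alpha$, this vector is the upload of \cite{aa}. The count is our only addition to the message.

A \emph{strategy} chooses each $y^u$ as a measurable function of a random seed and the earlier messages, and outputs a point $\hat x$ after $\U$ rounds. It may know all system parameters, including the $\pi_i$. The aggregation rule of \cite{aa} is one strategy, and so is any server optimizer. The \emph{round complexity} $\U^\star$ is the least $\U$ such that, in every dimension, some strategy achieves
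\begin{align}\label{eq:goal}
\Pp\big(\|\nabla f(\hat x)\|\le\epsilon\big)\ge\tfrac23
\end{align}
for all losses that satisfy Assumption~1 below. Table~\ref{tab:not} collects the notation.

\begin{table}[h]
\centering
\caption{Main symbols.}\label{tab:not}
\begin{tabular}{|c|l|}
\hline
$M$, $S$, $\alpha$ & Number of groups, sync time, local learning rate\\ \hline
$\pi_i$, $t_{\max}$ & Law of the count of group $i$, upper bound on all counts\\ \hline
$s$, $\beta$ & Spread of the counts and its regularity constant\\ \hline
$L$, $\Delta$, $G$ & Smoothness, initial gap, bound on the initial gradients\\ \hline
$K$ & $L\Delta/\epsilon^2$, assumed to be at least $1$\\ \hline
$P$, $\Lambda$ & $P=t_{\max}+2$ and $\Lambda=\ln(MKP)$\\ \hline
\end{tabular}
\end{table}

Our strategy starts from a simple observation. Let $v_i$ be a guess for $\nabla f_i(x)$. If the guess is right, then a run of $t$ steps from $x-\alpha v_i$ is the tail of a run of $t+1$ steps from $x$, and subtracting one from the other leaves the first gradient. This suggests the update
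\begin{align}\label{eq:update}
v_i\ \gets\ (t+1)D_i^{t+1}(x)-t\,D_i^t(x-\alpha v_i).
\end{align}
The GPS cannot request two such counts, but any value of $t$ will do. Algorithm~\ref{alg:refine} looks for a matching pair. Its parameter $s$ is specified in Assumption~3.

\begin{algorithm}[h]
\caption{Refining the guesses $\{v_i\}_{i\in I}$ at a point $x$}\label{alg:refine}
\begin{algorithmic}[1]
\While{$I\neq\emptyset$}
\State $k\gets|I|$
\State \underline{Shared rounds:} broadcast $x$ for $\lceil\sqrt{ks}\,\rceil$ rounds
\For{$i\in I$}
\State \underline{Private rounds:} broadcast $x-\alpha v_i$ for $\lceil\sqrt{s/k}\,\rceil$ rounds
\If{for some $t$, group $i$ had count $t+1$ in these shared rounds and $t$ in its private rounds}
\State apply \eqref{eq:update} once and remove $i$ from $I$
\EndIf
\EndFor
\EndWhile
\end{algorithmic}
\end{algorithm}

The full strategy is Algorithm~\ref{alg:main}. Its parameters are
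\begin{align}\label{eq:par}
\eta=\frac{\epsilon}{24L},\qquad N=\Big\lceil\frac{\Delta}{L\eta^2}\Big\rceil,\qquad H=\lceil\log_4M\rceil,\qquad \epsilon'=\frac{L\eta}{8H+4},
\end{align}
together with $q_0=\lceil\log_2(1+G/\epsilon')\rceil$ and $q_1=\lceil\log_2(1+NL\eta/\epsilon')\rceil$. To \emph{recover} a set of groups at $x$ means to start from their stored guesses $v_i^0$ and run Algorithm~\ref{alg:refine} on that set $q_1$ times. The results are denoted by $\hat\nabla f_i(x)$.

\begin{algorithm}[h]
\caption{Delay sensitive HFL with gradient recovery}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $x_0\gets0$; from zero guesses, run Algorithm~\ref{alg:refine} $q_0$ times on all groups at $x_0$
\State store the results as $v_i^0$, and set $\hat g_0\gets\frac1M\sum_iv_i^0$
\For{$n=1,\dots,N-1$}
\State \underline{Global step:} $x_n\gets x_{n-1}-\eta\,\hat g_{n-1}/\|\hat g_{n-1}\|$, with $0/0=0$
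\If{$2^H$ divides $n$}
\State recover all groups at $x_n$, and set $\hat g_n\gets\frac1M\sum_i\hat\nabla f_i(x_n)$
\Else
\State let $2^h$ be the largest power of $2$ dividing $n$; $n'\gets n-2^h$; $B\gets H4^h$
\State draw groups $i_1,\dots,i_B$ independently and uniformly; recover them at $x_n$ and at $x_{n'}$
\State $\hat g_n\gets\hat g_{n'}+\frac1B\sum_{b=1}^B\big(\hat\nabla f_{i_b}(x_n)-\hat\nabla f_{i_b}(x_{n'})\big)$
\EndIf
\EndFor
\State \textbf{Output:} $\hat x$ drawn uniformly from $x_0,\dots,x_{N-1}$
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}

In the following assumptions, $s\ge1$ is an integer and $\beta\in(0,1]$.

\noindent\textbf{Assumption 1.} (\emph{Losses}). Each $f_i$ is $L$-smooth with $\|\nabla f_i(0)\|\le G$, and $f(0)-\inf f\le\Delta$.

\noindent\textbf{Assumption 2.} (\emph{Learning Rate}). All counts are at most $t_{\max}$, and $0<\alpha Lt_{\max}\le1/3$.

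\noindent\textbf{Assumption 3.} (\emph{Likely Counts}). Each $\pi_i$ is at least $\beta/s$ on some set of $s+1$ consecutive integers.

\noindent\textbf{Assumption 4.} (\emph{Unpredictable Counts}). For all $i$ and $t$, $\pi_i(t)\le1/(\beta s)$ and $\pi_i(1)\le1/M$.

Neither convexity nor similarity among the groups is assumed. Assumptions~3 and~4 together say that the counts are spread over about $s$ values. Some condition on $\pi_i(1)$ is needed for a lower bound, since a count of one reveals a gradient outright.

We begin with the cost of one refinement (the proof is in Appendix~\ref{app:refine}).

\begin{lemma}\label{lem:refine}
Under Assumptions~1--3, Algorithm~\ref{alg:refine} reduces $\|v_i-\nabla f_i(x)\|$ by a factor of at least two for every $i\in I$. If $|I|\le B$, its expected number of rounds is at most $16\beta^{-2}(B+\sqrt{Bs})$.
\end{lemma}

\begin{remark}
Recovery does not rely on exact arithmetic. If each upload has error at most $e$, then \eqref{eq:update} gains an error of at most $2t_{\max}e$. By the contraction, the accumulated effect of these errors is at most $4t_{\max}e$.
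\end{remark}

Recovering all groups at every step would cost $\widetilde O((M+\sqrt{Ms})K)$ rounds. Algorithm~\ref{alg:main} instead uses a batch of size about $B$ once in about $\sqrt B$ steps, at an average cost of about $\sqrt B+\sqrt s$ per step. This gives our first theorem (the proof is in Appendix~\ref{app:upper}).

\begin{theorem}[\textbf{Upper Bound}]\label{thm:upper}
Under Assumptions~1--3, Algorithm~\ref{alg:main} achieves \eqref{eq:goal} within
\begin{align}\label{eq:upper}
\frac{C}{\beta^2}\left[\Lambda^{5/2}\big(\sqrt M+\sqrt s\big)K+\big(M+\sqrt{Ms}\big)\Big(\Lambda+\ln\Big(1+\frac G\epsilon\Big)\Big)\right]
\end{align}
rounds.
\end{theorem}

For the converse, we build losses on which the GPS can learn only through the following \emph{window game}. There are $m\le M$ independent standard Gaussian vectors $\omega_i=(\omega_{i,k})_{k\in\Z_P}$, indexed by the integers modulo $P$. In each round, a player uses the past to choose one of three moves. Fresh counts $t_i\sim\pi_i$ are then drawn and announced.
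\begin{itemize}
\item A \emph{shared query} reveals $\omega_{i,0}+\dots+\omega_{i,t_i-1}$ for every $i$.
\item A \emph{private query} $(i,k)$ reveals $\omega_{i,k}+\dots+\omega_{i,k+t_i-1}$ for that $i$ only.
\item A \emph{pass} reveals no sum.
\end{itemize}
Call $i$ \emph{exposed} if the conditional variance of $\omega_{i,0}$ given its revealed sums, with the windows regarded as fixed, is less than $1/3$. Exposure depends only on the positions of the windows. The next lemma shows that it is slow (the proof is in Appendix~\ref{app:window}).

\begin{lemma}\label{lem:window}
Let Assumptions~2 and~4 hold, and put $\nu\triangleq(4+2\ln P)/(\beta s)$. After $r$ rounds of the window game, the expected number of exposed indices is at most
\begin{align}
mr\max_i\pi_i(1)+\min\{r,\,5\nu r^2\}.
\end{align}
This holds whatever side information the player has, provided that each round's counts are independent of the past and of the current move.
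\end{lemma}

Exposing a constant fraction of $M$ indices therefore takes about $M+\sqrt{Ms}$ rounds. We make the GPS pay this price about $K/\sqrt M$ times in succession (the proof is in Appendix~\ref{app:lower}).

\begin{theorem}[\textbf{Lower Bound}]\label{thm:lower}
There are absolute constants $C,c>0$ such that the following holds. Under Assumptions~2 and~4, if
\begin{align}\label{eq:regime}
K\ge C\Lambda^4\sqrt M\qquad\text{and}\qquad G\ge\frac{C\Lambda M^{1/4}}{\alpha}\sqrt{\frac\Delta L},
\end{align}
then
\begin{align}\label{eq:lower}
\U^\star\ge\frac{c}{\Lambda^{9/2}}\big(\sqrt M+\sqrt{\beta s}\big)K.
\end{align}
\end{theorem}

\begin{remark}
The first condition in \eqref{eq:regime} says that $\epsilon$ is small. The second admits strongly heterogeneous groups, and the hard losses are of this kind. They depend on $\alpha$, so there is no conflict with guarantees that choose $\alpha$ after a bound on heterogeneity has been given.
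\end{remark}

\begin{remark}
The proof uses only that $\alpha\le1/L$, that counts are at most $t_{\max}$, and that Assumption~4 holds conditionally on the past. It therefore covers variable sync times, which \cite{aa} proposes for further study, as long as every sync time in use meets these conditions. It also covers any class of stochastic gradients that contains exact gradients.
\end{remark}

It remains to express $s$ through the sync time (the proof is in Appendix~\ref{app:cor}).

\begin{corollary}[\emph{Fourth-Root Law}]\label{cor:main}
Let the delay laws come from a fixed finite family, each with a bounded density, a finite variance, and support in $[\tau_0,\infty)$ for some $\tau_0>0$. Put $t_{\max}=\lceil S/\tau_0\rceil$. Suppose that $S$ exceeds a constant depending on the family, and that $\Pp(\tau^u_{i,l}\ge S)\le1/M$ for all $i$. If $\alpha Lt_{\max}\le1/3$ and \eqref{eq:regime} holds, then
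\begin{align}
\U^\star=\widetilde\Theta\Big(\big(\sqrt M+S^{1/4}\big)\frac{L\Delta}{\epsilon^2}\Big).
\end{align}
Here $\widetilde\Theta$ hides constants depending on the family, and powers of $\Lambda$ and $\ln(2+G/\epsilon)$.
\end{corollary}

\begin{remark}
For the shifted exponential delays of \cite{aa}, with shift $c_i$ and rate $\lambda_i$, the tail condition reads $S\ge c_i+\lambda_i^{-1}\ln M$. At $S=0$ every count is one, and gradient descent needs $O(K)$ rounds. Once counts of one become rare, the worst-case cost is larger by a factor of about $\sqrt M$. Up to logarithms, it stays at that level until $S$ is of order $M^2$, and grows as $S^{1/4}$ afterwards.
\end{remark}

\section{Conclusion}\label{sec:conc}

The round complexity of delay sensitive HFL with unchanged local training has been determined up to logarithmic factors. The GPS can reach stationary points of the true global loss at a fixed learning rate, at the price of a factor $\sqrt M+S^{1/4}$ over gradient descent. The exponent $1/4$ combines two square roots: the counts spread over $\sqrt S$ values, and a birthday coincidence among them takes the square root of that many rounds.

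Our upper bound requires exact local gradients and $\alpha Lt_{\max}\le1/3$. We have not determined the complexity with gradient noise, with longer local runs, or under a prescribed bound on heterogeneity.

\appendices

\section{Preliminaries}\label{app:prelim}

Symbols introduced in an appendix are local to it. We use the following standard facts.
\begin{itemize}
\item[(F1)] Let $\omega$ be a standard Gaussian vector. Suppose that linear functionals of $\omega$ are observed in sequence, each chosen from the earlier observations and from randomness independent of $\omega$. Given the record, $\omega$ is Gaussian, and its covariance is the orthogonal projection onto the common kernel of the functionals. This follows by conditioning on one observation at a time. In particular, the conditional variance of $\omega_0$ is at least $h_0^2/\|h\|^2$ for every nonzero $h$ in that kernel.
\item[(F2)] If $Z$ is Gaussian with any mean and variance at least $\sigma^2$, then $\E e^{-Z^2/\sigma^2}\le3^{-1/2}$.
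\item[(F3)] A locally finite sum of $\ell$-Lipschitz vector fields that vanish outside pairwise disjoint open balls is $\ell$-Lipschitz. To see this, split a segment at the boundaries of the balls.
\item[(F4)] (Local limit theorem \cite[Ch.~VII]{petrov}.) Let $p_k$ be the density of a sum of $k$ i.i.d.\ variables with a bounded density, mean $\bar\tau$ and finite variance $\sigma^2$. Then $\sup_y|\sqrt k\,p_k(y)-p((y-k\bar\tau)/\sqrt k)|\to0$, where $p$ is the $\mathcal N(0,\sigma^2)$ density.
\end{itemize}

\section{Proof of Lemma~\ref{lem:refine}}\label{app:refine}

Let $E=\Phi_i^t-\mathrm{id}=-\alpha\sum_{l<t}\nabla f_i\circ\Phi_i^l$. Its Lipschitz constant is at most
\[
\alpha L\sum_{l<t}(1+\alpha L)^l=(1+\alpha L)^t-1\le e^{1/3}-1<\tfrac12.
\]
Write $g=\nabla f_i(x)$, so that $\Phi_i^{t+1}(x)=\Phi_i^t(x-\alpha g)$. The new guess in \eqref{eq:update} equals
\begin{align}
v_i+\frac{\Phi_i^t(x-\alpha v_i)-\Phi_i^t(x-\alpha g)}{\alpha}=g+\frac{E(x-\alpha v_i)-E(x-\alpha g)}{\alpha},
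\end{align}
which is within $\frac12\|v_i-g\|$ of $g$.

Now fix one execution of the while loop and one $i\in I$. There are $a=\lceil\sqrt{ks}\,\rceil$ shared rounds and $b=\lceil\sqrt{s/k}\,\rceil$ private rounds for $i$, so $ab\ge s$. Let $\{w,\dots,w+s\}$ be the set in Assumption~3. Independently mark each shared count $t\in\{w+1,\dots,w+s\}$, and each private count $t\in\{w,\dots,w+s-1\}$, with probability $\beta/(s\pi_i(t))$. In each round, every eligible value then occurs with a mark with probability exactly $\beta/s$.

Let $X$ be the number of pairs consisting of a marked shared round and a marked private round in which the first count exceeds the second by one. Then $\E X=ab\beta^2/s\ge\beta^2$. Two pairs have two, one or no rounds in common, so
\begin{align}
\E X^2\le\E X+(a^2b+ab^2)\frac{\beta^3}{s^2}+(\E X)^2\le\Big(\frac1{\beta^2}+\frac2\beta+1\Big)(\E X)^2\le\frac4{\beta^2}(\E X)^2.
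\end{align}
By the Cauchy--Schwarz inequality, $i$ is removed with probability at least $p=\beta^2/4$.

After $j$ executions, the number $k_j$ of remaining groups thus satisfies $\E k_j\le(1-p)^jB$. An execution with $k\ge1$ groups takes $a+kb\le2(k+\sqrt{ks})$ rounds. By Jensen's inequality, the expected total is at most
\begin{align}
2\sum_{j\ge0}\Big((1-p)^jB+(1-p)^{j/2}\sqrt{Bs}\Big)\le\frac4p\big(B+\sqrt{Bs}\big).
\end{align}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

By Lemma~\ref{lem:refine}, $\|v_i^0-\nabla f_i(0)\|\le\epsilon'$. Since $\|x_n\|\le N\eta$, every recovery starts with error at most $\epsilon'+NL\eta$. By the choice of $q_1$, it ends with error at most $\epsilon'$.

Let $\tilde g_n$ obey the same recursion as $\hat g_n$, with the same points and samples but with true gradients. Passing from $n$ to $n'$ clears one of the $H$ lowest binary digits of $n$. The recursion therefore reaches a multiple of $2^H$ in at most $H$ steps, and
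\[
\|\hat g_n-\tilde g_n\|\le(2H+1)\epsilon'=L\eta/4.
\]
At multiples of $2^H$ we have $\tilde g_n=\nabla f(x_n)$. At any other $n$, the error $\tilde g_n-\nabla f(x_n)$ equals $\tilde g_{n'}-\nabla f(x_{n'})$ plus a sampling error. Given everything before the draw, the sampling error has mean zero and second moment at most
\[
\frac{L^2\|x_n-x_{n'}\|^2}{B}\le\frac{L^24^h\eta^2}{H4^h}=\frac{L^2\eta^2}{H}.
\]
Hence $\E\|\tilde g_n-\nabla f(x_n)\|^2\le L^2\eta^2$. With $e_n=\|\hat g_n-\nabla f(x_n)\|$, this gives $\E e_n\le\frac54L\eta$.

Define $x_N$ by one more global step. We have $\langle\nabla f(x_n),\hat g_n/\|\hat g_n\|\rangle\ge\|\nabla f(x_n)\|-2e_n$, also when $\hat g_n=0$. Smoothness then gives
\begin{align}
f(x_{n+1})\le f(x_n)-\eta\|\nabla f(x_n)\|+2\eta e_n+\tfrac12L\eta^2.
\end{align}
Summing over $n<N$, we obtain
\begin{align}\label{eq:meangrad}
\E\|\nabla f(\hat x)\|\le\frac{\Delta}{N\eta}+3L\eta\le4L\eta=\frac\epsilon6.
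\end{align}

At most $N2^{-h}$ indices in $\{1,\dots,N-1\}$ are divisible by $2^h$. By Lemma~\ref{lem:refine}, the expected number of rounds is at most
\begin{align}\label{eq:cost}
\frac{16}{\beta^2}\left[\Big(q_0+\frac{q_1N}{2^H}\Big)\big(M+\sqrt{Ms}\big)+2q_1N\sum_{h=0}^{H-1}\big(H2^h+\sqrt{Hs}\big)\right].
\end{align}
Here $\sqrt M\le2^H\le2\sqrt M$, $N\le577K$, $H,q_1\le C\Lambda$, and $q_0\le C(\Lambda+\ln(1+G/\epsilon))$. So \eqref{eq:cost} is bounded by an expression of the form \eqref{eq:upper}. Stop the algorithm if it uses more than six times \eqref{eq:cost} rounds. By Markov's inequality, this happens with probability at most $1/6$. By \eqref{eq:meangrad}, the output of the unstopped algorithm has $\|\nabla f(\hat x)\|>\epsilon$ with probability at most $1/6$. This proves \eqref{eq:goal}.

\section{Proof of Lemma~\ref{lem:window}}\label{app:window}

Regard a window $k,\dots,k+t-1$ as an \emph{edge} with tail $k$ and head $k+t$ on the cycle $\Z_P$. Edges are shared or private according to their query. To each edge $e$ of index $i$, assign a set of nodes $\mathcal A_e$:
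\begin{itemize}
\item if $e$ is private, $\mathcal A_e$ consists of $0,1,2$ and the endpoints of all earlier edges of $i$;
\item if $e$ is shared, $\mathcal A_e$ consists of the endpoints of the earlier private edges of $i$.
\end{itemize}
Put $w(0)=2$ and $w(\gamma)=1/\gamma$ for $\gamma\ge1$. The \emph{charge} of $e$ is $\sum_{p\in\mathcal A_e}w(\mathrm{dist}(p,\mathrm{head}(e)))$, with distance measured on the cycle.

\emph{Claim.} If the edges of $i$ have total charge at most $1$, and $i$ never has count one, then $i$ is not exposed.

We construct $\varphi:\Z_P\to[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$, taking equal values at the two ends of every edge of $i$, and with energy $\sum_k(\varphi(k+1)-\varphi(k))^2\le3$. The vector $h_k=\varphi(k+1)-\varphi(k)$ then sums to zero over every window and has $h_0=1$, so (F1) proves the claim. This is the Dirichlet principle for effective resistance \cite{lyons}.

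Start with the indicator of node $1$, which has energy $2$, and \emph{pin} the nodes $0,1,2$. Pinned values never change, and $\varphi$ is kept linear between consecutive pinned nodes. Process the edges in order. For an edge $e$ with tail $k$ and head $k'$, first pin $k$ at its current value, and then pin $k'$ at the value $\varphi(k)$.

Before $k'$ is pinned, consider the pinned nodes $p$ with $\varphi(p)\ne\varphi(k)$. If $e$ is private, they all lie in $\mathcal A_e$. If $e$ is shared, they all lie in $\mathcal A_e\cup\{1\}$, because nodes $0$, $2$ and the heads of earlier shared edges have value $0$. There are two cases.
\begin{itemize}
\item Suppose that $k'$ is already pinned. A value different from $\varphi(k)$ would mean either a charge of at least $w(0)=2$, or a shared edge with head $1$, that is, a count of one. Both are excluded, so nothing changes.
\item Otherwise, let $p_1,p_2$ be the nearest pinned nodes on the two sides of $k'$, reached in $\gamma_1,\gamma_2$ steps. They are distinct, and neither is node $1$, since $0$ and $2$ are pinned. The new energy on the arc between them is $\sum_{a=1}^2(\varphi(p_a)-\varphi(k))^2/\gamma_a$, which is at most the charge of $e$.
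\end{itemize}
The final energy is therefore at most $2+1$, which proves the claim.

Distinct counts are distinct modulo $P$. So, given the past and the move, each node of $\mathcal A_e$ contributes an expected charge of at most
\[
\frac1{\beta s}\Big(2+2\sum_{\gamma=1}^P\frac1\gamma\Big)\le\nu.
\]
There are at most $r$ private edges in all, and each has $|\mathcal A_e|\le3+2(r-1)\le3r$. In a shared round, the sizes $|\mathcal A_e|$ sum to at most $2r$ over all indices. The expected total charge is thus at most $5\nu r^2$, and this bounds the expected number of indices with charge above $1$. That number is also at most $r$, since an index without private edges has no charge. Finally, the expected number of indices that ever have count one is at most $mr\max_i\pi_i(1)$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The hard loss is a chain of $J$ stages. Each stage has a hidden location and a target point near it. Reaching one target reveals the next location. The offset of a target from its location is a sum of contributions from half of the groups, and these can be learned only by playing the window game.

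\subsection{Parameters}

Let $m=\lfloor M/2\rfloor\ge M/3$ and $Q=MKP=e^\Lambda\ge6$. Set
\begin{align}
n=\lceil40\Lambda\rceil,\quad d_0=\lceil36nQ^3\rceil,\quad A=4\sqrt\Lambda,\quad\Gamma=64A^2\sqrt m,\quad\sigma^2=\frac{m}{6\Gamma^2},\quad\delta^2=\frac{n\sigma^2}{8}.
\end{align}
Thus $n/\delta^2$ is an absolute multiple of $\Lambda^2$, and exceeds $1$. Let $\ell=C_1n/\delta^2$, where the absolute constant $C_1\ge1$ is fixed below, and put
\begin{align}\label{eq:scales}
\lambda=\frac{L}{4\ell\sqrt M},\qquad a=\frac{\alpha\lambda M}{\Gamma},\qquad\rho=\frac{4\epsilon}{\lambda\delta},\qquad J=\Big\lfloor\frac{\Delta}{73n\lambda\rho^2}\Big\rfloor.
\end{align}
Then $aA\le\alpha L/4\le1/4$. Also, $J=\lfloor c_1K/(\Lambda^4\sqrt M)\rfloor$ for an absolute $c_1\in(0,1)$, so \eqref{eq:regime} gives $1\le J\le K$. Finally, let
\begin{align}
R=1+\Big\lfloor\tfrac1{64}\max\big\{m,\sqrt{m/\nu}\big\}\Big\rfloor.
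\end{align}
Since $\nu\le C\Lambda/(\beta s)$, the number $JR/2$ is at least the right side of \eqref{eq:lower}. It suffices to show that every strategy with $\U\le JR/2$ rounds fails \eqref{eq:goal}. Assumption~4 forces $\beta s\le t_{\max}$, so $R\le MP$ and $\U+1\le Q$.

\subsection{Commuting gradient steps}

A \emph{block} is a copy of $\R^m\times\R^{d_0}$. Let $e_1,\dots,e_m$ be the standard basis of its first factor. On a block, define
\[
V(\xi)=\upsilon(\|\xi\|)\frac{\xi}{\|\xi\|},\qquad\upsilon(r)=\max\{0,\min\{r,1,4-r\}\},\qquad V(0)=0.
\]
This field is $1$-Lipschitz and bounded by $1$. Its flow satisfies $\Theta_\theta\circ\Theta_{\theta'}=\Theta_{\theta+\theta'}$, preserves the open ball of radius $4$, and fixes all other points. By Gr\"onwall's inequality, $\Theta_\theta-\mathrm{id}$ is $(e^{|\theta|}-1)$-Lipschitz. It is radial, and is therefore a gradient. For $\omega\in\R$, let $W_\omega$ be the radial function that vanishes for $\|\xi\|\ge4$ and satisfies
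\begin{align}\label{eq:W}
\xi-a\nabla W_\omega(\xi)=\Theta_{a\omega}(\xi).
\end{align}
For $|\omega|\le A$, the field $\nabla W_\omega$ is bounded by $A$ and is $2A$-Lipschitz. Moreover,
\begin{align}\label{eq:annulus}
\nabla W_\omega(\xi)=-\omega V(\xi)\qquad\text{if }|\omega|\le A\text{ and }\tfrac32\le\|\xi\|\le\tfrac52,
\end{align}
because the flow then stays where $\upsilon=1$. Write $\bar\omega$ for $\omega$ clipped to $[-A,A]$, and let $\overline W=\E W_{\bar\omega}$ with $\omega\sim\mathcal N(0,1)$. By symmetry, $\nabla\overline W=0$ on the annulus in \eqref{eq:annulus}.

\subsection{The losses}

A point $x=(y_1,\dots,y_J)$ consists of $J$ stages, and a stage $y_j=(y_{j,1},\dots,y_{j,n})$ consists of $n$ blocks. Draw the following independently:
\begin{itemize}
\item for each $j$, a vector $b_j$ uniform on the standard basis of the factor $\R^{d_0}$;
\item standard Gaussian \emph{amplitudes} $\omega^{j,l}_{i,k}$ for $j\le J$, $l\le n$, $i\le m$ and $k\in\Z_P$, extended periodically to $k\in\Z$.
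\end{itemize}
The \emph{balls of stage $j$} are the open balls of radius $4$ in a block with centers $6b_j+8ke_i$, for $i\le m$ and $k\in\Z$. The \emph{central} ball, with $k=0$, is common to all $i$. Distinct balls are disjoint, and none contains the origin. For $i\le m$, set
\begin{align}\label{eq:masked}
f_i(x)=\frac1\alpha\sum_{j,l}\Big[-8\langle e_i,y_{j,l}\rangle+a\sum_{k\in\Z}W_{\bar\omega^{j,l}_{i,k}}(y_{j,l}-6b_j-8ke_i)\Big].
\end{align}
The map $\Phi_i$ acts on each block separately. By \eqref{eq:W} and the flow property, on block $(j,l)$ and for $\|\xi\|<4$,
\begin{align}\label{eq:window}
\Phi_i^t(6b_j+8ke_i+\xi)=6b_j+8(k+t)e_i+\Theta_{a(\bar\omega^{j,l}_{i,k}+\dots+\bar\omega^{j,l}_{i,k+t-1})}(\xi).
\end{align}
A block that starts outside the balls of group $i$ never enters them, and is translated by $8te_i$.

Define the \emph{target} $z_j=(z_{j,1},\dots,z_{j,n})$ of stage $j$ by
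\begin{align}
z_{j,l}=(4-Z_{j,l})\,b_j,\qquad Z_{j,l}=\frac1\Gamma\sum_{i\le m}\bar\omega^{j,l}_{i,0}.
\end{align}
Fix a nonincreasing $C^2$ function $\chi$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Let $\phi$ vanish at $-\infty$ and have derivative $\phi'(r)=\max\{0,\min\{4,(17-|r-4|)/4\}\}$. Then $0\le\phi\le72$, $\phi'=4$ on $[3,5]$, and $\phi'$ is $\frac14$-Lipschitz. Put
\begin{align}
\chi_0=1,\qquad\chi_j=\chi\Big(\frac{\|y_j-z_j\|}{\delta}\Big),\qquad\psi_j=\sum_l\phi(\langle b_j,y_{j,l}\rangle),\qquad F_0(x)=\frac12\|x\|^2-\sum_{j=1}^J\chi_{j-1}\psi_j.
\end{align}
All groups $i>m$ have the same loss,
\begin{align}\label{eq:key}
f_i(x)=\frac{M\lambda}{M-m}F_0(x)+\frac1{\alpha(M-m)}\sum_{j,l}\Big[8\langle e_1+\dots+e_m,y_{j,l}\rangle-am\overline W(y_{j,l}-6b_j)\Big].
\end{align}
The linear terms cancel in the global loss. By the choice of $a$, we get $f=\lambda F$ with
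\begin{align}
F(x)&=F_0(x)+\sum_{j,l}g_{j,l}(y_{j,l}),\\
g_{j,l}(y)&=\frac1\Gamma\Big[\sum_{i\le m}\sum_{k\in\Z}W_{\bar\omega^{j,l}_{i,k}}(y-6b_j-8ke_i)-m\overline W(y-6b_j)\Big].
\end{align}
The losses given to the strategy are $\rho^2f_i(x/\rho)$. This rescaling preserves smoothness and multiplies all local trajectories by $\rho$. We may therefore work in unscaled coordinates, where success means $\|\nabla F(\hat x)\|\le\delta/4$.

\subsection{The losses are admissible}

Let $\mathcal G$ be the event that no amplitude is clipped and that $\|\nabla g_{j,l}\|\le1/32$ everywhere, for all $j,l$. We show that $\Pp(\mathcal G)\ge35/36$.

There are at most $Qn$ amplitudes, each clipped with probability at most $2e^{-A^2/2}=2Q^{-8}$. Outside the central ball, $\|\nabla g_{j,l}\|\le A/\Gamma\le1/32$. In the central ball, $\Gamma\nabla g_{j,l}$ is radial. Its radial component at radius $r$ is a sum of $m$ independent variables in $[-A,A]$ minus its mean, and is $4Am$-Lipschitz in $r$. By Hoeffding's inequality, at a fixed $r$ it exceeds $A^2\sqrt m$ in absolute value with probability at most $2Q^{-8}$.

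Apply this at $r=0,\frac1m,\dots,4$ in every block, which makes at most $Qn$ events. If none occurs, the radial component is everywhere at most $A^2\sqrt m+2A\le\Gamma/32$ in absolute value. Since $n\le41Q$, we conclude that $\Pp(\mathcal G^c)\le4nQ^{-7}\le1/36$.

We now check Assumption~1 on $\mathcal G$.

\emph{Smoothness.} By (F3), the loss \eqref{eq:masked} is smooth with constant $2aA/\alpha\le L/2$, and so is the second term of \eqref{eq:key}. The function $\psi_j$ is $\frac14$-smooth, with $0\le\psi_j\le72n$ and $\|\nabla\psi_j\|\le4\sqrt n$. The function $\chi_{j-1}$ is $C/\delta^2$-smooth, with $\|\nabla\chi_{j-1}\|\le C/\delta$. Each product $\chi_{j-1}\psi_j$ is thus $Cn/\delta^2$-smooth. Products whose indices have the same parity involve disjoint variables, so $F_0$ is $\ell$-smooth for a suitable absolute $C_1$. The first term of \eqref{eq:key} is then smooth with constant $2\lambda\ell\le L/2$.

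\emph{Initial gap.} The function $g_{j,l}$ vanishes outside balls of radius $4$, so $|g_{j,l}|\le1/8$. Hence $F(0)\le0$ and $F\ge-73nJ$. The scaled gap is at most $73nJ\lambda\rho^2\le\Delta$.

\emph{Initial gradients.} Near the origin, all $W$ and $\overline W$ terms vanish. So does $\chi_j$ for $j\ge1$, since $\|z_j\|\ge3\sqrt n>\delta$. It follows that $\|\nabla f_i(0)\|\le10\sqrt{nJ}/\alpha$ for all $i$. After scaling, this is at most $10\alpha^{-1}\sqrt{\Delta/(73\lambda)}$, which is at most $G$ by \eqref{eq:regime}.

\subsection{A stationary point must reach every target}

We claim that, on $\mathcal G$,
\begin{align}\label{eq:chain}
\|\nabla F(x)\|\le\delta/4\quad\Longrightarrow\quad\|y_j-z_j\|\le\delta/2\quad\text{for all }j.
\end{align}
Fix $j,l$, write $z=z_{j,l}$, and let $h(y)=\frac12\|y\|^2-\phi(\langle b_j,y\rangle)+g_{j,l}(y)$. By \eqref{eq:annulus},
\[
\nabla g_{j,l}(y)=-Z_{j,l}V(y-6b_j)\qquad\text{when }\tfrac32\le\|y-6b_j\|\le\tfrac52.
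\]
In particular, $|Z_{j,l}|\le1/32$, and $\nabla h(z)=(4-Z_{j,l})b_j-4b_j+Z_{j,l}b_j=0$.

Next, $\|\nabla g_{j,l}(y)-\nabla g_{j,l}(z)\|\le\frac14\|y-z\|$ for every $y$. If $\|y-z\|\le1/4$, this follows from the last display. Otherwise it follows from $\|\nabla g_{j,l}\|\le1/32$. Since $h-g_{j,l}$ is $\frac34$-strongly convex,
\begin{align}\label{eq:onepoint}
\langle\nabla h(y),y-z\rangle\ge\tfrac12\|y-z\|^2.
\end{align}
Suppose that $\chi_{j-1}=1$ at $x$. Then $\nabla_{y_j}F$ consists of the block gradients $\nabla h$ and, if $j<J$, the term $-\psi_{j+1}\nabla\chi_j$. The latter is a nonnegative multiple of $y_j-z_j$. Summing \eqref{eq:onepoint} over $l$ gives $\|y_j-z_j\|\le2\|\nabla F(x)\|\le\delta/2$, and so $\chi_j=1$. Induction from $\chi_0=1$ proves \eqref{eq:chain}.

\subsection{An ideal game}

Fix a strategy. Treat its output as the broadcast of round $\U+1$ and of all later rounds. We run it, with the same seed and counts, in an ideal game that has $J$ \emph{phases}. In this game the amplitudes are not clipped, either in \eqref{eq:masked} or in $Z_{j,l}$. During phase $j$, the uploads are computed after deleting
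\begin{itemize}
\item the $W$ and $\overline W$ terms of all stages $j'>j$, and
\item the products $\chi_{j'}\psi_{j'+1}$ for all $j'\ge j$.
\end{itemize}
The \emph{record} in phase $j$ consists of the seed, the past counts, $b_1,\dots,b_j$, all amplitudes of the earlier stages, and the window sums of stage $j$ that have occurred in \eqref{eq:window}. It determines all past uploads, the next broadcast, and the current loss of the groups $i>m$. It involves the amplitudes of stage $j$ only through those sums, and does not involve later stages.

Each block $l$ of stage $j$ plays the window game during phase $j$. A broadcast whose block lies in the central ball makes a shared query. One whose block lies in another ball makes a single private query, because the balls are disjoint. Any other broadcast is a pass. Phase $j$ ends after $R$ rounds, or as soon as more than $mn/4$ of the pairs $(i,l)$ are exposed, whichever comes first. Call the phase \emph{short} if it has fewer than $R$ rounds.

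Let $r=R-1$. Since $\pi_i(1)\le\min\{1/m,\nu\}\le\sqrt{\nu/m}$, the choice of $R$ gives
\[
r\max_i\pi_i(1)\le\tfrac1{64},\qquad\min\{r,5\nu r^2\}\le\tfrac m{64}.
\]
Apply Lemma~\ref{lem:window} to each block, counting rounds after the end of the phase as passes. The expected number of pairs exposed within $r$ rounds is at most $mn/32$. By Markov's inequality, each phase is short with probability at most $1/8$. If all phases end within $\U\le JR/2$ rounds, then at least $J/2$ of them are short. A second use of Markov's inequality gives
\begin{align}\label{eq:finish}
\Pp(\text{all phases end within }\U\text{ rounds})\le\tfrac14.
\end{align}

\subsection{Comparison with the real run}

The \emph{probes} of a round of the ideal game are its broadcast and the next $t_{\max}-1$ gradient iterates of the current loss of the groups $i>m$. They are determined by the record before that round. The first $\U+1$ rounds have at most $Q^2$ probes. A probe $x$ in phase $j$ is \emph{bad} if
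\begin{itemize}
\item[(a)] for some $j'>j$, a block $y_{j',l}$ lies in a ball of stage $j'$, or
\item[(b)] for some $j'\ge j$, $\|y_{j'}-z_{j'}\|<\delta$.
\end{itemize}

In case (a), the $\R^{d_0}$ component of the block is within distance $4$ of $6b_{j'}$. Since $6\sqrt2>8$, at most one value of $b_{j'}$ allows this. Given the record, $b_{j'}$ is uniform. A union bound over probes, stages and blocks shows that (a) occurs with probability at most $Q^3n/d_0\le1/36$.

For (b), condition on the record and on $b_{j'}$. Each revealed sum involves a single pair $(i,l)$. By (F1), the amplitude vectors of stage $j'$ for different pairs are therefore independent Gaussians. At most $mn/4$ of these pairs are exposed: if $j'=j$ the phase has not yet ended, and if $j'>j$ nothing has been revealed. Hence at least $n/2$ blocks have at least $m/2$ unexposed groups. In those blocks, $Z_{j',l}$ has conditional variance at least $m/(6\Gamma^2)=\sigma^2$. Now
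\[
\|y_{j'}-z_{j'}\|^2\ge\sum_l\big(Z_{j',l}+\langle b_{j'},y_{j',l}\rangle-4\big)^2.
\]
By Markov's inequality and (F2), the conditional probability that $\|y_{j'}-z_{j'}\|<\delta$ is at most
\begin{align}
e^{\delta^2/\sigma^2}3^{-n/4}=e^{n/8}3^{-n/4}\le e^{-n/8}\le Q^{-5}.
\end{align}
A union bound over probes and stages shows that (b) occurs with probability at most $Q^{-2}\le1/36$.

Suppose now that $\mathcal G$ holds, that the ideal game is still running in round $\U+1$, and that no probe up to that round is bad. Then the real and ideal runs coincide, by induction on the round. Indeed, for $i\le m$, the blocks of the later stages start outside their balls and are translated in both runs. For $i>m$, every deleted term has zero gradient at every probe, so the local trajectories agree. The real output is thus a probe that is not bad, and it satisfies $\|y_J-z_J\|\ge\delta$. By \eqref{eq:chain}, the strategy fails.

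Combining this with \eqref{eq:finish}, we obtain
\begin{align}
\Pp(\mathcal G\text{ holds and the strategy succeeds})\le\tfrac14+\tfrac1{36}+\tfrac1{36}<\tfrac23\cdot\tfrac{35}{36}\le\tfrac23\,\Pp(\mathcal G).
\end{align}
Hence some admissible choice of losses violates \eqref{eq:goal}.

\section{Proof of Corollary~\ref{cor:main}}\label{app:cor}

We verify Assumptions~3 and~4 with $s=\lfloor\sqrt S\rfloor$. Fix a delay law in the family, with mean $\bar\tau$ and variance $\sigma^2$. In this appendix, constants may depend on that law, and $S$ is large. Counts are at most $t_{\max}$ because every delay is at least $\tau_0$. With $p_k$ as in (F4), the law of the count is
\begin{align}\label{eq:renewal}
\pi(k)=\int_0^\infty p_{k-1}(S-z)\,\Pp(\tau\ge z)\,dz,\qquad k\ge2.
\end{align}
Let $0\le k-1-S/\bar\tau\le s+1$, which covers at least $s+1$ consecutive integers $k$. For $z\in[0,\tau_0]$, the ratio $(S-z-(k-1)\bar\tau)/\sqrt{k-1}$ is bounded, so (F4) gives $p_{k-1}(S-z)\ge c/\sqrt S$. Since $\Pp(\tau\ge z)=1$ on this interval, $\pi(k)\ge c\tau_0/\sqrt S$.

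If $k\bar\tau>S/2$, then \eqref{eq:renewal} and (F4) give $\pi(k)\le\bar\tau\sup p_{k-1}\le C/\sqrt S$. If $k\bar\tau\le S/2$, Chebyshev's inequality gives
\[
\pi(k)\le\Pp(\tau_1+\dots+\tau_k\ge S)\le4k\sigma^2/S^2\le C/S.
\]
Also, $\pi(1)=\Pp(\tau\ge S)\le1/M$ by hypothesis. As the family is finite, Assumptions~3 and~4 hold with one $\beta$ that depends only on the family.

Theorems~\ref{thm:upper} and~\ref{thm:lower} now apply. By \eqref{eq:regime}, $M+\sqrt{Ms}\le(\sqrt M+\sqrt s)K$, so the two bounds agree up to the stated factors.

\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{aa} A. Ali and A. Arafa, ``Delay sensitive hierarchical federated learning with stochastic local updates,'' arXiv:2302.04851, 2023.
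\bibitem{charles} Z. Charles and J. Kone\v{c}n\'y, ``Convergence and accuracy trade-offs in federated learning and meta-learning,'' in \emph{Proc. AISTATS}, 2021.
\bibitem{reddi} S. Reddi \emph{et al.}, ``Adaptive federated optimization,'' in \emph{Proc. ICLR}, 2021.
\bibitem{mwang} M. Wang, ``Faster to the wrong answer: The price of local updates in federated optimization,'' arXiv:2611.24057, 2026.
\bibitem{fednova} J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, ``Tackling the objective inconsistency problem in heterogeneous federated optimization,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{Proc. ICML}, 2020.
\bibitem{mangold} P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, and E. Moulines, ``Refined analysis of constant step size federated averaging and federated Richardson--Romberg extrapolation,'' in \emph{Proc. AISTATS}, 2025.
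\bibitem{fedlin} A. Mitra, R. Jaafar, G. J. Pappas, and H. Hassani, ``Linear convergence in federated learning: Tackling client heterogeneity and sparse gradients,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{proxskip} K. Mishchenko, G. Malinovsky, S. Stich, and P. Richt\'arik, ``ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!'' in \emph{Proc. ICML}, 2022.
\bibitem{glasgow} M. Glasgow, H. Yuan, and T. Ma, ``Sharp bounds for federated averaging (local SGD) and continuous perspective,'' in \emph{Proc. AISTATS}, 2022.
\bibitem{fradin} A. Fradin, P. Richt\'arik, and A. Tyurin, ``Local SGD and federated averaging through the lens of time complexity,'' arXiv:2509.23207, 2025.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol. 184, 2020.
\bibitem{patel} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, ``Towards optimal communication complexity in distributed non-convex optimization,'' in \emph{Proc. NeurIPS}, 2022.
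\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{snvrg} D. Zhou, P. Xu, and Q. Gu, ``Stochastic nested variance reduction for nonconvex optimization,'' \emph{J. Mach. Learn. Res.}, vol. 21, 2020.
\bibitem{zhougu} D. Zhou and Q. Gu, ``Lower bounds for smooth nonconvex finite-sum optimization,'' in \emph{Proc. ICML}, 2019.
\bibitem{shoup} V. Shoup, ``Lower bounds for discrete logarithms and related problems,'' in \emph{Proc. EUROCRYPT}, 1997.
\bibitem{kuhn} F. Kuhn and R. Struik, ``Random walks revisited: Extensions of Pollard's rho algorithm for computing multiple discrete logarithms,'' in \emph{Proc. Selected Areas in Cryptography}, 2001.
\bibitem{yun} A. Yun, ``Generic hardness of the multiple discrete logarithm problem,'' in \emph{Proc. EUROCRYPT}, 2015.
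\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, vol. 199, 2023.
\bibitem{petrov} V. V. Petrov, \emph{Sums of Independent Random Variables}. Springer, 1975.
\bibitem{lyons} R. Lyons and Y. Peres, \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\end{thebibliography}

\end{document}
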